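\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
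\let\epsilon=\varepsilon

\newtheorem{result}{Result}
\newtheorem{lemma}[result]{Lemma}
\newtheorem{definition}[result]{Definition}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}
\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{Eigenvector overlaps and resolvent fluctuations in the bulk of a product of two randomly rotated matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M=AUB_0U^*$, where $U$ is an $N\times N$ Haar unitary matrix and $A$, $B_0$ are deterministic, bounded in norm, and convergent in $*$-distribution to non-scalar limits. Bousseyroux and Potters used replicas to predict the Stieltjes transform $\g(z)$ and the eigenvector self-overlap $\oo(z)^2$ of $M$. We prove and strengthen this prediction in the bulk, meaning the set where $\oo>0$ with an explicit closed null set removed. There, the mean density of the squared eigenvalue condition numbers, divided by $N^2$, converges locally uniformly to $\oo^2/\pi$. Moreover, the compression of $(z-M)^{-1}$ to $k$ random directions converges in law to $\g(z)+\oo(z)W$, where $W$ is a ratio of two independent $k\times k$ Ginibre matrices. For such products and at bulk points, this proves a conjecture of Bousseyroux, Bouchaud and Potters, and shows that the smallest singular values of $z-M$ have Ginibre statistics. Neither factor needs to be normal, invertible or bi-invariant.
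\end{abstract}

\section{Introduction}

The stability of the eigenvalues of a non-normal matrix is controlled by its eigenvectors. If $\lambda_i$ is a simple eigenvalue of an $N\times N$ matrix $M$, with unit left and right eigenvectors $l_i$ and $r_i$, then the self-overlap $O_i=|l_i^*r_i|^{-2}$ is the square of its condition number. Chalker and Mehlig~\cite{CM} found that, for the complex Ginibre ensemble,
\begin{equation}\label{defO}
 \mathcal O_N(z)=\frac{\pi}{N^2}\,\E\sum_i O_i\,\delta(z-\lambda_i)
\end{equation}
tends to $1-|z|^2$ in the unit disk. Janik et al.~\cite{Janik} proposed that in general $\mathcal O_N\to\oo^2$, where
\begin{equation}\label{rule}
 \oo(z)=\lim_{\eta\downarrow0}\lim_{N\to\infty}\eta\,\tr\big[(|z-M|^2+\eta^2)^{-1}\big].
\end{equation}
Here $\tr=N^{-1}\Tr$ and $|X|^2=XX^*$. This rule hides an exchange of limits. The quantity~\eqref{rule} depends only on the limiting singular value distribution of $z-M$, which free probability can compute~\cite{BSS}. The quantity~\eqref{defO} is governed by the rare event that one singular value is much smaller than $1/N$.

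Overlaps have been computed exactly for the Ginibre ensemble~\cite{BD,Fyodorov}, the elliptic ensemble~\cite{CFW}, and the spherical and truncated unitary ensembles~\cite{Dubach}. For matrices with independent entries, Osman~\cite{Osman} proved universality of the law of $O_i$, and Erd\H{o}s and Ji~\cite{EJ} bounded the mean up to a factor $N^\epsilon$ when the entries have bounded densities. For bi-invariant matrices, Belinschi, Nowak, Speicher and Tarnowski~\cite{BNST} evaluated~\eqref{rule} in closed form. The recent convergence theorems for polynomials in Gaussian matrices~\cite{Han,CKMYZ} concern the location of the eigenvalues.

Bousseyroux and Potters~\cite{BP} considered the product $AB$ of a deterministic matrix $A$ and a rotationally invariant matrix $B$, that is, one whose law is unchanged by unitary conjugation. Their main result expresses $\oo$ and the Stieltjes transform $\g$ through two transforms $\mathcal R_1,\mathcal R_2$ of $B$. Its derivation uses the replica method, leaves the branches of these transforms unspecified, and reaches the overlap through~\eqref{rule}.

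In this paper, we prove these formulas in the bulk for bounded factors with non-scalar limits, and we go beyond them in three respects. We show that a positivity condition selects a unique branch. We prove that the actual overlap density~\eqref{defO} converges to $\oo^2$ locally uniformly, hence on all scales. Finally, we find the limiting law of a block of the resolvent, of which $\g$ and $\oo$ are the center and the scale. The law of one diagonal entry was computed for the Ginibre ensemble, and conjectured for rotationally invariant matrices, by Bousseyroux, Bouchaud and Potters~\cite{BBP}.

The proof rests on rotations of finite rank. A block of the resolvent defines a point of a Grassmannian. Its law has one exact and one asymptotic symmetry, and together they force it to be uniform. The overlaps are then read from the area swept by the eigenvalues under rotations of rank two. Section~\ref{sec:main} states the main result, Sections~\ref{sec:app} and~\ref{sec:ex} give applications and examples, and the appendices contain the main proofs.

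\section{Main result}\label{sec:main}

We first fix the model and the region in which we work. Let $A$ and $B_0$ be deterministic $N\times N$ matrices with norms bounded uniformly in $N$. We assume that they converge in $*$-distribution to operators $a$ and $b$, neither of which is a multiple of the identity. No rate of convergence is required. We realize $a$ and $b$ as $*$-free elements of a von Neumann algebra with a faithful normal tracial state $\tau$, and write $\dim\ker x$ for the trace of the kernel projection of $x$. With $U$ Haar distributed on $\mathrm U(N)$, we set
\[
 B=UB_0U^*,\qquad M=AB .
\]

\begin{definition}
For $z\neq0$, let $v_a=\binom{a/z}{1}$ and $v_b=\binom{1}{b}$. The exceptional set $\cE$ consists of $0$ and the points $z\ne0$ at which one of the following holds:
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*]
\item $\dim\ker(b-\beta)+\dim\ker(z-\beta a)\ge1$ for some $\beta\in\C$;
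\item $v_a^*hv_a=v_b^*hv_b=0$ for some nonzero $h\in M_2(\C)$.
\end{enumerate}
The bulk is
\begin{equation}\label{bulk}
 \cD=\Big\{z\notin\cE:\ \limsup_{\eta\downarrow0}\,\eta\,\tau\big[(|z-ab|^2+\eta^2)^{-1}\big]>0\Big\}.
\end{equation}
\end{definition}

\begin{remarks}
\item Condition (E1) holds at finitely many points. Indeed, one of the two eigenspaces has dimension in $[1/2,1)$, which leaves finitely many choices for it, and then finitely many for the other.
\item In (E2) one may take $h$ Hermitian, and it is then indefinite because $b$ is not scalar. The condition forces $a$ and $b$ to be normal, with $\operatorname{spec}b$ and $z/\operatorname{spec}a$ on a common circle of the Riemann sphere. Fix $\alpha_1\ne\alpha_2$ in $\operatorname{spec}a$ and $\beta_1\ne\beta_2$ in $\operatorname{spec}b$. The cross-ratio
\[
 \frac{(z-\alpha_1\beta_1)(z-\alpha_2\beta_2)}{(z-\alpha_1\beta_2)(z-\alpha_2\beta_1)}
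\]
must then be real or infinite, which confines $z$ to a curve. Thus $\cE$ has zero area. It is closed, and it is finite unless both $a$ and $b$ are normal with spectra on circles or lines.
\end{remarks}

We next write the equations of~\cite{BP} without reference to branches. For $s,t>0$ and $\kappa,\zeta\in\C$, put
\[
 H_a=|z-\kappa a|^2+s^2aa^*,\qquad H_b=|\zeta-b|^2+t^2,\qquad d=|\zeta-\kappa|^2+(s+t)^2 .
\]
The operator $H_a$ is invertible when $z\neq0$, even if $a$ is not. Consider the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
 s\,\tau[aa^*H_a^{-1}]&=t\,\tau[H_b^{-1}]=\frac{s+t}{d}=:\gamma,\\[0.3em]
 \tau[a(z-\kappa a)^*H_a^{-1}]&=\tau[(\zeta-b)^*H_b^{-1}]=\frac{\bar\zeta-\bar\kappa}{d}=:e,
\end{aligned}
\right.
\end{equation}
and associate with a solution the numbers
\begin{equation}\label{go}
 \g(z)=\tau[(z-\kappa a)^*H_a^{-1}],\qquad \oo(z)=\big(s\gamma\,\tau[H_a^{-1}]\big)^{1/2}.
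\end{equation}
Under the substitution $\mathcal R_1=-is$, $\mathcal R_2=\kappa$, $G=-i\gamma$, $E=e$, the expressions involving $a$ become those of~\cite[Result~2]{BP}. The equalities involving $b$ are the defining relations of $\mathcal R_1$ and $\mathcal R_2$.

Finally, a $k\times k$ \emph{spherical matrix} is a ratio $W_k=Z_1Z_2^{-1}$ of independent complex Ginibre matrices. Its density is proportional to $\det(1+WW^*)^{-2k}$, and its graph is a uniformly distributed $k$-dimensional subspace of $\C^{2k}$.

\begin{result}\label{main}
Under the assumptions above, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A point $z\notin\cE$ belongs to $\cD$ if and only if~\eqref{system} has a solution with $s,t>0$, and this solution is unique. The set $\cD$ is open, $\g$ and $\oo$ are real-analytic on it, and for $z\in\cD$ the upper limit in~\eqref{bulk} is a limit equal to $\oo(z)$.
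\item Let $\mathcal K\subset\cD$ be compact. For $N$ large, the eigenvalues of $M$ in $\mathcal K$ are almost surely simple. There are $\epsilon_N\to0$ such that, for $N$ large and every Borel set $\Omega\subset\mathcal K$ of area $|\Omega|$,
\begin{equation}\label{overlap}
 \bigg|\frac{\pi}{N^2}\,\E\sum_{\lambda_i\in\Omega}O_i-\int_\Omega\oo(z)^2\,\mathrm d^2z\bigg|\le\epsilon_N|\Omega| .
\end{equation}
\item Fix $z\in\cD$ and $k\ge1$. Let $J$ be a uniformly distributed $N\times k$ isometry, independent of $U$. Then $z-M$ is almost surely invertible for $N$ large, and
\begin{equation}\label{resolventlaw}
 J^*(z-M)^{-1}J\longrightarrow\g(z)\,1_k+\oo(z)\,W_k\qquad\text{in law}.
\end{equation}
Moreover, $\tr(z-M)^{-1}\to\g(z)$ in probability.
\end{enumerate}
\end{result}

\begin{remarks}
\item The overlaps in~\eqref{overlap} are neither truncated nor regularized, and $\Omega$ may shrink with $N$ at any speed.
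\item Suppose that $A$ and $B$ are independent and random, with $B$ rotationally invariant. Suppose that their norms are bounded by a constant with probability tending to one, and that their $*$-moments converge in probability to those of $a$ and $b$. We may write $B=UB_0U^*$ in law, pass to almost surely convergent subsequences, and condition on $(A,B_0)$. The limits in (iii) are then unchanged. Part (ii) holds for the conditional expectation, with $\epsilon_N\to0$ in probability.
\item Some exceptional set is needed. If $A$ is positive and $B_0$ is Hermitian, all eigenvalues are real and~\eqref{defO} has no planar density. In this case (E2) removes the real axis.
\item We make no claim outside $\cD$, in particular at the spectral edge, and we do not determine the law of an individual $O_i$.
\end{remarks}

\section{Applications}\label{sec:app}

\subsection{Diagonal entries of the resolvent}

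For Hermitian matrices, the Cauchy law of the resolvent inside the spectrum is a very general phenomenon~\cite{AW}. Its non-Hermitian counterpart is Conjecture~5.1 of~\cite{BBP}, which we obtain for products.

\begin{result}
In the setting of Result~\ref{main}, replace $A$ by $VAV^*$, where $V$ is an independent Haar unitary matrix. For $z\in\cD$, the entry $[(z-M)^{-1}]_{11}$ converges in law to the density
\[
 w\longmapsto\frac1\pi\,\frac{\oo(z)^2}{\big(\oo(z)^2+|w-\g(z)|^2\big)^2},
\]
and $\oo^2$ is the limit of the overlap density~\eqref{defO} in the sense of~\eqref{overlap}.
\end{result}

\begin{proof}
The new product has the law of $VABV^*$, which has the same eigenvalues and overlaps as $AB$. Apply Result~\ref{main} with $J=V^*e_1$.
\end{proof}

\subsection{Smallest singular values}

\begin{result}\label{hard}
In the setting of Result~\ref{main}, fix $z\in\cD$ and let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $z-M$. For fixed $n$, the vector $N\oo(z)(\sigma_1,\dots,\sigma_n)$ has the same limiting law as $N$ times the $n$ smallest singular values of a complex Ginibre matrix with entries of variance $1/N$. In particular,
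\[
 \PP\big(N\oo(z)\,\sigma_1>x\big)\longrightarrow e^{-x^2},\qquad x\ge0 .
\]
\end{result}

\begin{remarks}
\item The Ginibre limit is described by the Bessel process at the hard edge, and its first point has the law displayed above~\cite{Edelman,Forrester}. The proof of Result~\ref{hard} is in Appendix~\ref{app:hard}.
\item Che and Lopatto~\cite{CL} obtained the law of the least singular value, with a rate, for a sum of two independent bi-invariant matrices under regularity assumptions. Their proof uses Dyson Brownian motion.
\end{remarks}

\section{Examples}\label{sec:ex}

\subsection{Symmetric factors}

\begin{result}
Assume in addition that $a$ and $b$ have the same $*$-distributions as $-a$ and $-b$. Let $\max(\dim\ker a,\dim\ker b)<F<1$, and let $z\notin\cE$ satisfy
\[
 S_{aa^*}(F-1)\,S_{bb^*}(F-1)=|z|^{-2},
\]
where $S$ is the $S$-transform. Then $z\in\cD$, $\g(z)=F/z$ and $\oo(z)^2=F(1-F)/|z|^2$.
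\end{result}

\begin{remarks}
\item This includes the product of two randomly rotated Hermitian matrices with symmetric limiting spectra. The formula is stated in~\cite[Result~3]{BP} for any centered $B$. We prove it when both limits are symmetric.
\end{remarks}

\begin{proof}
Take $\kappa=\zeta=0$, so that the second line of~\eqref{system} holds by symmetry. Define $t,t'>0$ by $\tau[t^2(t^2+bb^*)^{-1}]=\tau[t'^2(t'^2+aa^*)^{-1}]=F$, and put $s=t(1-F)/F$. By the definition of the $S$-transform, $S_{bb^*}(F-1)=F/((1-F)t^2)$, and likewise for $a$ and $t'$. Hence $|z|=st'$. The first line of~\eqref{system} follows, with $s\gamma=1-F$ and $\tau[H_a^{-1}]=F/|z|^2$.
\end{proof}

\subsection{A shifted elliptic factor}

\begin{result}
Let $b=\beta+x$, where $\beta\in\C$ and $x$ is a centered elliptic element with $\tau(xx^*)=1$ and $\tau(x^2)=\rho\in[-1,1]$. A point $z\notin\cE$ is in $\cD$ if and only if there are $s>0$ and $\kappa\in\C$ with
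\[
 \tau[aa^*H_a^{-1}]=1,\qquad \kappa=\beta+\rho\,\tau[a(z-\kappa a)^*H_a^{-1}] .
\]
In that case $\oo(z)^2=s^2\tau[H_a^{-1}]$.
\end{result}

\begin{remarks}
\item Up to scaling, this covers the Gaussian versions of the cardioid and the fish in~\cite[Section~4]{BP}, which have no radial symmetry.
\end{remarks}

\begin{proof}
We use the notation of Appendix~\ref{app:system}. By~\cite{HRS}, for $\Im\omega>0$ the matrix $\av{G_b(\omega)}$ is the unique $\cG$ with $\Im\cG<0$ and $\omega-\cG^{-1}=\boldsymbol\beta+\av{\mathbf x\cG\mathbf x}$. So the equation for $b$ in~\eqref{dyson} says $s=\gamma$ and $\kappa=\beta+\rho e$. Conversely, given $s$ and $\kappa$, put $\omega=\Sigma+\av{\hat G_a}^{-1}$. Then $t>0$ by the second identity in~\eqref{imag}, which uses only the equation for $a$.
\end{proof}

\appendix
\section{Appendices}

Constants $C,c>0$ do not depend on $N$. For a $2\times2$ block matrix, $\av{\cdot}$ denotes the $2\times2$ matrix obtained by applying $\tr$ or $\tau$ to each block. A scalar $2\times2$ matrix acts on the block index, and an $N\times N$ matrix acts on each block. For $x\in\{z,\beta,b,B,B_0\}$ we write $\mathbf x=\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$. Put $\mathsf j=\diag(1,-1)$, and call a block matrix $P$ \emph{chiral} if $P^*=-\mathsf jP\mathsf j$. Sums and inverses of chiral matrices are chiral, and their imaginary parts are block diagonal.

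\subsection{Loop equations}\label{app:loop}

We follow the approach to subordination developed for Hermitian sums in~\cite{PV,Kargin,BES}. Let $z\neq0$, $X=z-M$, $\bS=\diag(A,1)$ and $0<\eta\le1$. Define
\[
 G=(\mathbf z+i\eta-\bS\bB\bS^*)^{-1}
 =\begin{pmatrix}-i\eta(XX^*+\eta^2)^{-1}&X(X^*X+\eta^2)^{-1}\\X^*(XX^*+\eta^2)^{-1}&-i\eta(X^*X+\eta^2)^{-1}\end{pmatrix},
\]
as well as $\hat G=\bS^*G\bS$ and $\check G=U^*\hat GU$. These matrices are chiral, and $\tr(\mathsf jG)=0$. For $N$ large, $A\ne0$, so $\cG_N=\E\av{\hat G}$ has negative definite imaginary part and is invertible. Set
\[
 \Sigma_N=\cG_N^{-1}\,\E\av{\hat G\bB},\qquad \omega_N=\Sigma_N+\cG_N^{-1}.
\]

Differentiate $\E[\bS^*G]$ along $U\mapsto e^{\epsilon\Xi}U$, and $\E\check G$ along $U\mapsto Ue^{\epsilon\Xi}$. Invariance of the Haar measure gives
\[
 \E\big[\hat G[\Xi,\bB]\bS^*G\big]=0,\qquad \E\big[[\check G,\Xi]+\check G[\Xi,\bB_0]\check G\big]=0
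\]
for skew-Hermitian $\Xi$, hence for all $\Xi$ by linearity. Take for $\Xi$ the matrix unit $e_{ij}$, multiply on the left by $e_{ji}$, and sum over $i,j\le N$. This yields
\[
 \E\big[\av{\hat G}\bB\bS^*G-\av{\hat G\bB}\bS^*G\big]=0,\qquad
 \E\big[\av{\hat G}(1+\bB_0\check G)-(1+\av{\hat G\bB})\check G\big]=0 .
\]
Replacing the block traces by their means, and using the definition of $G$ for the second line below, we obtain
\begin{equation}\label{loop}
\begin{aligned}
 \E[\bB\bS^*G]&=\Sigma_N\bS^*\E G+\cG_N^{-1}\Delta_1,\\
 (\mathbf z+i\eta-\bS\Sigma_N\bS^*)\,\E G&=1+\bS\cG_N^{-1}\Delta_1,\\
 (\omega_N-\bB_0)\,\E\check G&=1+\cG_N^{-1}\Delta_2 .
\end{aligned}
\end{equation}
For bounded deterministic $T$, the number $\tr(T\Delta_i)$ is a sum of boundedly many covariances of variables of the form $\tr(PG)$. Here and below, $P$ denotes a product of boundedly many factors, each equal to $U$, $U^*$ or a bounded deterministic matrix.

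The Poincar\'e inequality on $\mathrm U(N)$ states that $\Var f\le CN^{-1}\E\|\nabla f\|_{\HS}^2$~\cite[Chapter~5]{Meckes}. Since $\|G\|\le1/\eta$ and $GG^*=G^*G=-\eta^{-1}\Im G$, it gives
\begin{equation}\label{var1}
 \Var\tr(PG)\le CN^{-3}\eta^{-2}\,\E\|G\|_{\HS}^2\le CN^{-2}\eta^{-3}\,|(\cG_N)_{22}| .
\end{equation}

\subsection{Proof of Result~\ref{main}(i)}\label{app:system}

In this subsection $\bS=\diag(a,1)$. For $\Sigma,\omega\in M_2(\C)$, put
\[
 G_a=(\mathbf z+i\eta-\bS\Sigma\bS^*)^{-1},\qquad \hat G_a=\bS^*G_a\bS,\qquad G_b=(\omega-\mathbf b)^{-1},
\]
and consider, for $\eta\ge0$, the equations
\begin{equation}\label{dyson}
 \av{\hat G_a}=\av{G_b}=(\omega-\Sigma)^{-1}=:\cG .
\end{equation}
We call a solution \emph{admissible} if it is chiral and the diagonal matrices $\mathsf s=-\Im\Sigma$ and $\mathsf t=\Im\omega$ are positive definite.

Let $\mathbf q=\bS^*(\mathbf z+i\eta)^{-1}\bS$, so that $\hat G_a=\mathbf q(1-\Sigma\mathbf q)^{-1}$. At a solution, the operators
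\[
 K_a=\cG^{-1}\hat G_a-1=(\omega\mathbf q-1)(1-\Sigma\mathbf q)^{-1},\qquad
 K_b=\cG^{-1}G_b-1=(\mathbf b-\Sigma)(\omega-\mathbf b)^{-1}
\]
satisfy $\av{K_a}=\av{K_b}=0$. Imaginary parts in~\eqref{dyson} therefore give
\begin{equation}\label{imag}
 \mathsf s=\av{K_b\mathsf tK_b^*},\qquad
 \mathsf t=\av{K_a\mathsf sK_a^*}+\eta\,\cG^{-1}\av{\bS^*G_aG_a^*\bS}(\cG^*)^{-1}.
\end{equation}
Given a second chiral solution, marked by primes, put $\mathsf u=(\Sigma-\Sigma')\mathsf j$ and $\mathsf v=(\omega'-\omega)\mathsf j$. The resolvent identity and chirality give
\begin{equation}\label{diff}
 \mathsf v=\av{K_a\mathsf uK_a'^*},\qquad \mathsf u=\av{K_b\mathsf vK_b'^*}.
\end{equation}

\begin{lemma}\label{positive}
For $0<\eta\le1$, the system~\eqref{dyson} has exactly one admissible solution. It is the limit of $(\Sigma_N,\omega_N)$, and $\cG_{22}=-i\eta\,\tau[(|z-ab|^2+\eta^2)^{-1}]$.
\end{lemma}

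\begin{proof}
By asymptotic freeness~\cite{Voi}, the expected joint $*$-moments of $(A,B)$ converge to those of $(a,b)$. Thus $(\Sigma_N,\omega_N)$ has a limit $(\Sigma,\omega)$. Test the last two lines of~\eqref{loop} against $*$-polynomials in $A$ and in $B_0$, respectively, and use~\eqref{var1}. In the free model, we find that the conditional expectation of $G$ onto $M_2(W^*(a))$ is $G_a$, and that of $\hat G$ onto $M_2(W^*(b))$ is $G_b$. We used here that one-sided inverses in a finite algebra are two-sided.

This proves~\eqref{dyson}, chirality, the value of $\cG_{22}$, and $\Im G_b\le0$, so $\mathsf t\ge0$. Now~\eqref{imag} gives in turn $\mathsf s\ge0$, then $\mathsf t>0$ because $a\ne0$, and then $\mathsf s>0$ because $b$ is not scalar. For two admissible solutions, \eqref{imag}, \eqref{diff} and the Cauchy--Schwarz inequality give some $\vartheta<1$ with
\[
 \|\mathsf t^{-1/2}\mathsf v\,\mathsf t'^{-1/2}\|\le\vartheta\|\mathsf s^{-1/2}\mathsf u\,\mathsf s'^{-1/2}\|\le\vartheta\|\mathsf t^{-1/2}\mathsf v\,\mathsf t'^{-1/2}\| .
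\]
Hence the two solutions coincide.
\end{proof}

At $\eta=0$, the system is invariant under the rescaling $(\Sigma,\omega)\mapsto(\mathsf d\Sigma\mathsf d,\mathsf d\omega\mathsf d)$, where $\mathsf d=\diag(\lambda,1/\lambda)$ and $\lambda>0$. We can use it to make $\mathsf t$ scalar. Then $\Im\av{G_b}$ is scalar by traciality, and so is $\mathsf s$. In this \emph{balanced} form,
\begin{equation}\label{balanced}
 \Sigma=\begin{pmatrix}-is&\kappa\\\bar\kappa&-is\end{pmatrix},\qquad
 \omega=\begin{pmatrix}it&\zeta\\\bar\zeta&it\end{pmatrix},\qquad
 \cG=\begin{pmatrix}-i\gamma&\bar e\\e&-i\gamma\end{pmatrix}
\end{equation}
are multiples of unitary matrices. Block inversion gives
\begin{equation}\label{blocks}
 (G_a)_{11}=-isH_a^{-1},\qquad (G_a)_{21}=(z-\kappa a)^*H_a^{-1},\qquad (G_b)_{22}=-it\tilde H_b^{-1},
\end{equation}
where $\tilde H_b=(\zeta-b)^*(\zeta-b)+t^2$, and shows that~\eqref{dyson} is exactly~\eqref{system}.

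\begin{lemma}\label{kernel}
Let $z\notin\cE$ and $\eta=0$. At an admissible solution, the kernel in $M_2(\C)^2$ of the linearization of~\eqref{dyson} is spanned by the direction of rescaling.
\end{lemma}

\begin{proof}
Take the balanced form. The two orderings in $\Im(P^{-1})=-P^{-1}(\Im P)(P^*)^{-1}=-(P^*)^{-1}(\Im P)P^{-1}$ give
\[
 \av{K_aK_a^*}=\av{K_a^*K_a}=t/s,\qquad \av{K_bK_b^*}=\av{K_b^*K_b}=s/t .
\]
For $(\dot\Sigma,\dot\omega)$ in the kernel, set $\mathsf u=\dot\Sigma\mathsf j/s$ and $\mathsf v=-\dot\omega\mathsf j/t$. As in~\eqref{diff}, we have $\mathsf v=\frac st\av{K_a\mathsf uK_a^*}$ and $\mathsf u=\frac ts\av{K_b\mathsf vK_b^*}$. Therefore
\[
 \tfrac st\Tr\av{|K_a\mathsf u-\mathsf vK_a|^2}=\|\mathsf u\|_{\HS}^2-\|\mathsf v\|_{\HS}^2=-\tfrac ts\Tr\av{|K_b\mathsf v-\mathsf uK_b|^2},
\]
so $K_a\mathsf u=\mathsf vK_a$ and $K_b\mathsf v=\mathsf uK_b$.

The map $\mathsf C(x,y)=(\omega x-y,\,y-\Sigma x)$ is invertible on $\C^2\oplus\C^2$. The two relations just obtained say that the scalar matrix $n=\mathsf C^{-1}(\mathsf v\oplus\mathsf u)\mathsf C$ preserves the subspaces $\{x=\mathbf qy\}$ and $\{y=\mathbf bx\}$ of $\C^4\otimes L^2(\tau)$. In the coordinates $(x_2,y_1)\oplus(y_2,-x_1)$, these subspaces are $\mathcal V\oplus\mathcal V^\perp$, where $\mathcal V$ is the range of $v_a$ or of $v_b$. For both choices of $\mathcal V$, the $2\times2$ blocks of $n$ thus satisfy
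\[
 n_{21}\mathcal V\subset\mathcal V^\perp,\qquad n_{12}\mathcal V^\perp\subset\mathcal V,\qquad n_{11}\mathcal V\subset\mathcal V,\qquad n_{22}^*\mathcal V\subset\mathcal V .
\]
Since (E2) fails, $n_{21}=0$. If $n_{12}\ne0$, its real or imaginary part is a nonzero Hermitian $h$ with $h\mathcal V^\perp\subset\mathcal V$. It is not semidefinite, because $b$ is not scalar, so it is invertible. Both $\mathcal V$ and $\mathcal V^\perp$ have von Neumann dimension one. Hence $h\mathcal V^\perp=\mathcal V$, and $h^{-1}$ satisfies (E2). Thus $n_{12}=0$ as well.

Suppose that a non-scalar $2\times2$ matrix preserves both spaces $\mathcal V$. Let $\ell_1,\ell_2$ be its eigenlines, which are equal if it is not diagonalizable. By rank--nullity, the dimensions of $\mathcal V\cap(\ell_1\otimes L^2)$ and $\mathcal V\cap(\ell_2\otimes L^2)$ add up to at least one. So, for one of the lines, the dimensions for $a$ and for $b$ add up to at least one. For the line through $(1,\beta)$ this is (E1), and for the line through $(0,1)$ it forces $a=0$. Hence $n_{11}$ and $n_{22}$ are scalars.

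They are equal, because $n$ preserves $\{y=\omega x\}$ and $\omega_{11}\ne0$. Thus $\mathsf u=\mathsf v$ is scalar, which is the direction of rescaling.
\end{proof}

\paragraph{Uniqueness and regularity.}
Suppose that $z\notin\cE$ and that~\eqref{system} has a solution with $s,t>0$. Put
\[
 \mathcal F=(F_a,F_b,F_0)=\big(\av{\hat G_a}-(\omega-\Sigma)^{-1},\ \av{G_b}-(\omega-\Sigma)^{-1},\ \Tr\mathsf j\av{G_a}\big).
\]
Along the rescalings of the solution, $F_0=-i(\lambda^{-2}s\,\tau[H_a^{-1}]-\lambda^2\gamma)$. This has a unique zero, which is simple. Let $\mathsf x_0=(\Sigma_0,\omega_0)$ be the corresponding solution, at which $\cG_{22}=-i\oo$. By Lemma~\ref{kernel},
\begin{equation}\label{injective}
 \text{the differential of $\mathcal F$ in $(\Sigma,\omega)$ is injective at $\mathsf x_0$, $\eta=0$.}
\end{equation}

Every invertible block matrix $P$ satisfies $\tau[P_{11}(P^{-1})_{11}]=\tau[P_{22}(P^{-1})_{22}]$. Applied to $G_a$, $G_b$ and $\omega-\Sigma$, this gives the identity
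\[
 \Sigma_{11}(F_a)_{11}-\Sigma_{22}(F_a)_{22}-\omega_{11}(F_b)_{11}+\omega_{22}(F_b)_{22}=i\eta F_0 .
\]
As $\Sigma_{11}\ne0$, we may discard the component $(F_a)_{11}$ near $\mathsf x_0$ without changing the zeros of $\mathcal F$ or losing~\eqref{injective}. On chiral pairs, what remains is a map between real spaces of dimension eight. The implicit function theorem gives admissible solutions for all nearby $(z,\eta)$, depending real-analytically on these parameters. For $\eta>0$ they are the solutions of Lemma~\ref{positive}.

Consequently, the solutions of Lemma~\ref{positive} tend to $\mathsf x_0$ as $\eta\downarrow0$. This proves all of (i), except that a solution exists at each $z\in\cD$.

\paragraph{Existence.}
Let $z\in\cD$, and take the solutions of Lemma~\ref{positive} along a sequence $\eta\downarrow0$ on which $\gamma_2\ge c$, where $-\Im\cG=\diag(\gamma_1,\gamma_2)$. We have $\gamma_1=\eta\,\tau[aa^*(|z-ab|^2+\eta^2)^{-1}]$ and $|z|^2\le2|z-ab|^2+2\|b\|^2aa^*$. Hence
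\[
 \gamma_1\le\|a\|^2\gamma_2,\qquad |z|^2\gamma_2\le2\eta+2\|b\|^2\gamma_1 .
\]
The rescaling that leads to the form~\eqref{balanced} has $\lambda^4=\gamma_1/\gamma_2$, so it is bounded. We apply it. This replaces $i\eta$ by $i\eta\mathsf d^2\to0$, and the last term in~\eqref{imag} stays nonnegative.

Since $\|\cG\|\ge\gamma\ge c$, both $\omega$ and $\omega-\Sigma$ are bounded, and we may assume that $(\Sigma,\omega)$ converges. As $a$ and $b$ are not scalar, the $L^2$ norms of $\omega\mathbf q-1$ and $\mathbf b-\Sigma$ are bounded below. By~\eqref{imag}, $c\le s/t\le C$. If $\cG$ stays bounded, then $s+t=\gamma/\|\cG\|^2\ge c$, and the limit is an admissible solution at $\eta=0$.

Otherwise $\|\cG\|\to\infty$, and $\Sigma$ and $\omega$ have a common limit $\boldsymbol\beta$. We show that this forces (E1), as in the scalar case~\cite{Bel}. In $L^p$ norms for the normalized trace,
\begin{equation}\label{norms}
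 (s+t)\|\cG\|^2=t\|G_b\|_2^2\ge s\|\hat G_a\|_2^2,\qquad \|\cG\|\le\min(\|G_b\|_1,\|\hat G_a\|_1).
\end{equation}
If $T$ is fixed and $\|P_nT\|_2=o(\|P_n\|_2)$, then $\|P_n\|_1^2\le(\dim\ker T+o(1))\|P_n\|_2^2$. To see this, split $P_n$ with the spectral projection of $TT^*$ on a small interval $[0,\epsilon]$ and apply Cauchy--Schwarz. This applies to $G_b$ with $T=\boldsymbol\beta-\mathbf b$, and to $\hat G_a$ with
\[
 T=\lim(1-\Sigma\mathbf q)=\diag\big(1-\beta a/z,\,(1-\beta a/z)^*\big).
\]
With~\eqref{norms}, we obtain
\[
 \frac{t}{s+t}\le\dim\ker(b-\beta)+o(1),\qquad \frac{s}{s+t}\le\dim\ker(z-\beta a)+o(1).
\]
Adding these gives (E1), a contradiction. \qed

\subsection{Singular vectors near zero}\label{app:vectors}

Fix $z\in\cD$. Define $G_A$, $G_{B_0}$ and $\mathcal F_N$ as above, with $A,B_0$ in place of $a,b$. On a small fixed ball $\mathcal N$ around $\mathsf x_0$ and for $0\le\eta\le\eta_0$, the two inverses are bounded uniformly in $N$, and $\mathcal F_N\to\mathcal F$ uniformly with derivatives. By~\eqref{injective}, we may choose $\mathcal N$ and $\eta_0$ so that, on this set and for $N$ large,
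\begin{equation}\label{stable}
 |\mathsf x-\mathsf x_0|\le C\big(|\mathcal F_N(\mathsf x,\eta)|+\eta\big)+o(1),\qquad |\partial_{\mathsf x}\mathcal F_N\cdot\dot{\mathsf x}|\ge c|\dot{\mathsf x}| .
\end{equation}

Write $\mathsf x_N=(\Sigma_N,\omega_N)$, which is continuous in $\eta$. Whenever $\mathsf x_N\in\mathcal N$, the matrices $\cG_N^{\pm1}$ are bounded. Then \eqref{loop}, \eqref{var1} and $\tr(\mathsf jG)=0$ give $\mathcal F_N(\mathsf x_N,\eta)=O(N^{-2}\eta^{-3})$. If $\eta_0$ is small enough, Appendix~\ref{app:system} shows that $\mathsf x_N(\eta_0)$ is inside $\mathcal N$ for large $N$. By~\eqref{stable}, it cannot reach the boundary while $\eta$ decreases to $N^{-4/7}$. From now on we fix
\[
 \eta=N^{-4/7}.
\]
Then $\mathsf x_N\to\mathsf x_0$. When tested in normalized trace against bounded deterministic matrices,
\begin{equation}\label{meso}
 \E G=G_A(\Sigma_0)+o(1),\qquad \E[\bB\bS^*G]=\Sigma_0\bS^*G_A(\Sigma_0)+o(1),\qquad \E\check G=G_{B_0}(\omega_0)+o(1),
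\end{equation}
and the variances of the corresponding traces tend to zero.

Write $X=\sum_j\sigma_ju_j^1(u_j^2)^*$ for the singular value decomposition. For $\bD=e_{\mu\nu}\otimes D$ with $\mu,\nu\in\{1,2\}$, put
\[
 \Lambda=-\E\tr(\bD G\bD^*G)=\frac1N\,\E\sum_{i,j}\frac{\eta^2\,|(u_i^\mu)^*Du_j^\nu|^2}{(\sigma_i^2+\eta^2)(\sigma_j^2+\eta^2)} .
\]
The use of such two-resolvent quantities with centered observables comes from work on matrices with independent entries; see~\cite{CEHS}.

\begin{lemma}\label{eth}
We have $\Lambda\le C$ in each of the following cases:
\[
\begin{array}{ll}
 (\mu,\nu)=(1,2):& D\in\{1,\ A,\ B,\ AB\};\\
 (\mu,\nu)=(1,1):& D\in\{A-c_N,\ AA^*-c_N\};\\
 (\mu,\nu)=(2,2):& D\in\{B-c_N,\ B^*B-c_N\}.
\end{array}
\]
Each time, $c_N$ is the bounded constant determined by $\E\tr(DG_{\mu\mu})=0$.
\end{lemma}

\begin{proof}
The derivation of~\eqref{loop} used neither the form of $\mathbf z$ and $\bB_0$ nor the fact that $\bS^*$ is the adjoint of $\bS$. We deform one of these matrices by a small parameter $\epsilon$.
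\begin{itemize}
\item If $\bD$ is deterministic, replace $\mathbf z$ by $\mathbf z+\epsilon\bD^*$.
\item If $D=AB$ or $(\mu,\nu)=(2,2)$, then $\bD=\bS UTU^*\bS^*$ with $T$ deterministic. Replace $\bB_0$ by $\bB_0-\epsilon T^*$.
\item In the remaining case $\bD=e_{11}\bB\bS^*$. Replace $\bS^*$ by $\bS^*-\epsilon e_{11}$, keeping $\bS$ fixed. This leaves $e_{11}\bB\bS^*$ unchanged.
\end{itemize}
Denote derivatives at $\epsilon=0$ by dots. In each case $\dot G=-G\bD^*G$. So $\Lambda$ is the derivative of $\E\tr(\bD G)$, a quantity which the deformed equations~\eqref{loop} express through $\mathsf x_N$ and $\Delta_1,\Delta_2$.

Since $\E\|G\bD^*G\|_{\HS}^2=N\Lambda/\eta^2$, the Poincar\'e inequality gives
\[
 \Var\tr(P\dot G)\le CN^{-3}\eta^{-2}\,\E\big[\|G\bD^*G\|_{\HS}^2+\|G\|_{\HS}^2\big]\le CN^{-2}\eta^{-4}(1+\Lambda).
\]
Together with~\eqref{var1}, this shows that for bounded deterministic $T$,
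\[
 |\tr(T\dot\Delta_i)|\le CN^{-2}\eta^{-7/2}\sqrt{1+\Lambda}=C\sqrt{1+\Lambda}.
\]
Next, chirality gives $G\mathsf jG=\eta^{-1}(\Im G)\mathsf j$, which is block diagonal. Thus $\E\tr(\mathsf j\dot G)=0$. This is automatic for $\mu\ne\nu$, and follows from the choice of $c_N$ for $\mu=\nu$.

Differentiating the expression for $\mathcal F_N(\mathsf x_N)$ given by~\eqref{loop}, and using~\eqref{stable}, we now obtain
\[
 c|\dot{\mathsf x}_N|\le C\sqrt{1+\Lambda}+CN^{-2}\eta^{-3}|\dot{\mathsf x}_N| .
\]
Hence $|\dot{\mathsf x}_N|\le C\sqrt{1+\Lambda}$. Differentiating the expression for $\E\tr(\bD G)$ then gives $\Lambda\le C\sqrt{1+\Lambda}$.
\end{proof}

In particular, in all the cases of the lemma,
\begin{equation}\label{gram}
 \E\sum_{\sigma_i,\sigma_j\le\eta}|(u_i^\mu)^*Du_j^\nu|^2\le4N\eta^2\Lambda\le CN^{-1/7}.
\end{equation}

\subsection{Degenerate eigenvectors}\label{app:degenerate}

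As $O_i$ is unbounded, a rare event could carry its expectation. This subsection provides the estimate that excludes this possibility. All bounds are uniform for $z$ in a compact set disjoint from $\cE$, and $N$ is large.

Let $V_A=\binom{A/z}{1}$ and $V_B=\binom{1}{B_0}$. For $h\in M_2(\C)$ and $\beta\in\C$, define operators on $\C^{2N}$ by
\[
 T_h=(V_B^*hV_B)\oplus(-V_A^*hV_A),\qquad T_\beta=(B_0-\beta)\oplus(z-\beta A).
\]
For $x=(w,y)\in\C^N\oplus\C^N$ with $w\ne0$, put
\[
 \chi_1=\operatorname{dist}(B_0w,\C w),\qquad \chi_2=\min_{\|h\|=1}|T_hx|,\qquad \chi=\min(1,\chi_1,\chi_2).
\]
For a unit vector $r\in\C^N$, we write $\chi(r)$ for the value of $\chi$ at $(U^*r,Br)$.

\begin{lemma}\label{smallball}
Let $r$ be uniform on the unit sphere and independent of $U$. For $0<\delta\le\epsilon\le1$,
\[
 \PP\big(|Xr|\le\delta,\ \chi(r)\le\epsilon\big)\le C^N\epsilon^{cN}\delta^{2N}.
\]
\end{lemma}

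\begin{proof}
Normalize the volume on $\C^{2N}$ so that the unit ball has volume one. The vector $w=U^*r$ is uniform and independent of $U$. On the event in question, every $y$ within distance $\delta$ of $Br$ satisfies $|UV_Bw-V_Ay|\le C\delta$ and $\chi(w,y)\le C\epsilon$. Averaging over $y$ and over dilations, we bound the probability by
\[
 C^N\delta^{-2N}\int\PP_U\big(|UV_Bw-V_Ay|\le C\delta\big)\,\mathbf 1_{\chi\le C\epsilon}\,\mathrm d\vol(x),
\]
where the integral is over $1\le|w|\le2$ and $|y|\le C$.

Write $B_0w=\beta w+\chi_1w'$ with $w'\perp w$ a unit vector. By exposing first $Uw$ and then $Uw'$, we see that the inner probability is at most $C^N\delta^{2N-1}(\delta/(\chi_1+\delta))^{2N-3}$. It vanishes unless
\begin{equation}\label{constraints}
 |T_\beta x|\le C(\chi_1+\delta),\qquad |q(x)|\le C\delta .
\end{equation}
Here $q(x)\in\mathbb R^4$ lists the values of $x^*T_hx$ on a basis of Hermitian matrices $h$, and the second condition holds because $h$ commutes with $U$.

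For dyadic $u,v$, let $\mathcal X_{u,v}$ be the part of the domain where~\eqref{constraints} holds, $\chi_1+\delta\in[u,2u)$ and $\chi+\delta\in[v,2v)$. The probability is at most
\begin{equation}\label{dyadic}
 C^N\delta^{2N-4}\sum_{v\le C\epsilon}\ \sum_{v\le u\le C}u^{-2N}\vol(\mathcal X_{u,v}).
\end{equation}

We first bound the volume of the $v$-neighborhood $\mathcal X^+$ of $\mathcal X_{u,v}$. Since (E1) and (E2) fail, there is $c_1>0$ such that $T_\beta$ has at least $(1+c_1)N$ singular values above $c_1$, and $T_h$ has at least $c_1N$. For fixed parameters this follows from convergence in $*$-distribution. It is uniform in $z$, $|\beta|\le C$ and $\|h\|=1$ by norm continuity and compactness.

If $T$ has $m$ singular values above $c_1$, then $\vol\{|x|\le C:|Tx|\le Cu\}\le C^Nu^{2m}$. A net in $\beta$ of size $Cu^{-2}$ therefore gives $\vol(\mathcal X^+)\le C^Nu^{(2+c_1)N}$. If $v<cu$, then $\chi=\chi_2$ on $\mathcal X_{u,v}$, and a net in $h$ of size $Cv^{-8}$ also gives $\vol(\mathcal X^+)\le C^Nv^{c_1N}$. Use the first bound when $v\ge cu$, and a weighted geometric mean of the two otherwise. In both cases,
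\begin{equation}\label{vol1}
 \vol(\mathcal X^+)\le C^Nu^{2N}v^{cN}.
\end{equation}

We claim next that
\begin{equation}\label{vol2}
 \vol(\mathcal X_{u,v})\le C^N(\delta/v^2)^4\vol(\mathcal X^+).
\end{equation}
This is trivial if $v\le2\delta$. Otherwise $\chi_2\ge v/2$ at each $x\in\mathcal X_{u,v}$, so the four singular values of $\mathrm dq(x)$ are at least $cv$. The second derivatives of $q$ are bounded. In a ball of radius $c'v$ about $x$, the set $\{|q|\le C\delta\}$ therefore meets each four-plane parallel to $(\ker\mathrm dq(x))^\perp$ in a set of diameter at most $C\delta/v$. It thus fills a fraction at most $C^N(\delta/v^2)^4$ of the ball. Cover $\mathcal X_{u,v}$ by such balls, centered on a maximal $c'v$-separated subset. The balls of half the radius are disjoint and lie in $\mathcal X^+$, which proves~\eqref{vol2}.

Inserting~\eqref{vol1} and~\eqref{vol2} into~\eqref{dyadic} and summing proves the lemma.
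\end{proof}

It follows that $X$ is almost surely invertible for fixed $z$. Otherwise the real-analytic function $\det X$ of $U$ would vanish identically. Then $\PP(|Xr|\le\delta)$ would be at least of order $\delta^{2N-2}$ as $\delta\to0$, contradicting the lemma with $\epsilon=1$.

Now let $r,l$ be unit vectors with $Xr=0$ and $l^*X=0$. The variation of $l^*Mr$ along $U\mapsto e^{\epsilon\Xi}U$ is
\begin{equation}\label{defT}
 l^*A[\Xi,B]r=\Tr(\Xi\,\mathsf T),\qquad \mathsf T=Br\,l^*A-z\,rl^* .
\end{equation}

\begin{lemma}\label{nonhermitian}
For every real $\varphi$, we have $\|e^{i\varphi}\mathsf T+e^{-i\varphi}\mathsf T^*\|\ge c\chi(r)^2$.
\end{lemma}

\begin{proof}
Absorb the phase into $l$, call the norm $\delta$, and assume $\chi>0$. Let $\mathbf r=(r,Br)$ and $\mathbf l=(\bar zl,-A^*l)$, and let $[\mathbf r]$, $[\mathbf l]$ be the $N\times2$ matrices with these columns. Then $\mathsf T=-[\mathbf r][\mathbf l]^*$, and the least singular value of $[\mathbf r]$ is at least $c\chi$. Multiplying $\mathsf T+\mathsf T^*$ on the right by $[\mathbf r]([\mathbf r]^*[\mathbf r])^{-1}$, we get $|\mathbf l-h\mathbf r|\le C\delta/\chi$ for some $h\in M_2(\C)$.

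We may assume that $\delta/\chi$ is small, and then $\|h\|\ge c$ because $|\mathbf l|\ge|z|$. With $w=U^*r$ and $y=Br$, we have $\mathbf r=UV_Bw=V_Ay$, whereas $V_B^*U^*\mathbf l=V_A^*\mathbf l=0$. Hence $c\chi_2\le|T_h(w,y)|\le C\delta/\chi$.
\end{proof}

\begin{lemma}\label{bad}
Let $\mathcal K$ be compact and disjoint from $\cE$. For $N$ large, the eigenvalues in $\mathcal K$ are almost surely simple. There is $\epsilon>0$, independent of $N$, such that for all Borel $\Omega\subset\mathcal K$,
\[
 \E\sum_{\lambda_i\in\Omega}O_i\,\mathbf 1_{\chi(r_i)<\epsilon}\le e^{-N}|\Omega| ,
\]
where $\chi(r_i)$ is evaluated at $z=\lambda_i$.
\end{lemma}

\begin{proof}
We use the relation between overlaps and pseudospectral area, as in~\cite{BD,BKMS}. By outer regularity we may take $\Omega$ open, inside a slightly larger compact set. Let $\xi$ be uniform on the unit sphere. Given $X$, the vector $r=X^{-1}\xi/|X^{-1}\xi|$ has density $|\det X|^2|Xr|^{-2N}\le C^N|Xr|^{2-2N}$ on the sphere. A dyadic sum in Lemma~\ref{smallball} gives, for $\delta\le\epsilon$,
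\begin{equation}\label{area}
 \delta^{-2}\,\E\big|\{z\in\Omega:\ |X^{-1}\xi|\ge1/\delta,\ \chi(r)<\epsilon\}\big|\le C^N\epsilon^{cN}|\Omega| .
\end{equation}
As $\delta\to0$, a simple eigenvalue with $\chi(r_i)<\epsilon$ contributes an area asymptotic to $\pi\delta^2O_i|l_i^*\xi|^2$. Since $\E_\xi|l_i^*\xi|^2=1/N$, Fatou's lemma gives the stated bound for simple eigenvalues, once $\epsilon$ is small.

At any eigenvalue and for almost every $\xi$, the function $X^{-1}\xi$ has a pole whose leading coefficient is an eigenvector. If all unit eigenvectors of this eigenvalue have $\chi=0$, the lower limit of $\delta^{-2}$ times the area is bounded below by a positive quantity independent of $\epsilon$. Letting $\epsilon\to0$ in~\eqref{area}, we see that almost surely every eigenvalue in $\Omega$ has a unit eigenvector with $\chi>0$.

At such a zero, the map $(U,z,r)\mapsto Xr$ is a submersion. Indeed, a unit vector $l$ orthogonal to the real range of its differential would satisfy $l^*X=0$ and, by~\eqref{defT}, $\mathsf T=\mathsf T^*$. This contradicts Lemma~\ref{nonhermitian}. By Sard's theorem, for almost every $U$ the map $(z,r)\mapsto Xr$ is a submersion at all these zeros. This means $\operatorname{ran}X+\C r=\C^N$, so the eigenvalue is simple.
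\end{proof}

\subsection{Proof of Result~\ref{main}(iii)}\label{app:resolvent}

Fix $z\in\cD$. The matrix
\[
 \Pi=\binom1B X^{-1}(z,\,-A)
\]
is the projection onto the graph of $B$ along $\ker(z,-A)$. Put $m=2k$ and $\mathbf J=1_2\otimes J$, and define
\[
 \Gamma=\mathbf J^*\Pi\mathbf J,\qquad \cS_N=\{(\Gamma f,\ f-\Gamma f):f\in\C^m\}.
\]
Thus $\cS_N$ is a random point of the Grassmannian of $m$-planes in $\C^m\oplus\C^m$.

\paragraph{The exact symmetry.}
For a real diagonal $k\times k$ matrix $\theta$, let $V_\theta=1+J(e^{i\theta}-1)J^*$. The pairs $(U,J)$ and $(V_\theta U,J)$ have the same law. Put $f'=f+(e^{i\theta}-1)\Gamma f$. Then
\[
 \mathbf Jf'=V_\theta\Pi\mathbf Jf+(1-\Pi)\mathbf Jf ,
\]
and the first term lies in the graph of $V_\theta BV_\theta^*$. So the matrix $\Gamma$ associated with $V_\theta U$ sends $f'$ to $e^{i\theta}\Gamma f$. Replacing $U$ by $V_\theta U$ therefore replaces $\cS_N$ by
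\begin{equation}\label{action}
 \theta\cS_N=\{(e^{i\theta}x,y):(x,y)\in\cS_N\},
\end{equation}
and the law of $\cS_N$ is invariant under this action.

\paragraph{An algebraic identity.}
Let $\mathsf F=\left(\begin{smallmatrix}1&0\\\kappa&1\end{smallmatrix}\right)$, and define
\[
 \hat Q_L=\av{(z,-a)^*H_a^{-1}(z,-a)},\qquad \hat Q_R=\av{v_b\tilde H_b^{-1}v_b^*},\qquad p=\mathsf F\diag(1,s^2)\mathsf F^*\hat Q_L .
\]
By~\eqref{blocks}, $(\Sigma_0\bS^*G_a)_{11}=(\kappa(z-\kappa a)^*-s^2a^*)H_a^{-1}$. Hence~\eqref{meso} gives
\begin{equation}\label{center}
 \Big\langle\binom1BG_{21}(z,-A)\Big\rangle\longrightarrow p\quad\text{in probability},\qquad p_{11}=z\g .
\end{equation}
With $\varrho=\zeta-\kappa$, the system~\eqref{system} gives
\[
 \mathsf F^*\hat Q_L\mathsf F=\frac1d\begin{pmatrix}|\varrho|^2+t(s+t)&-\bar\varrho\\-\varrho&(s+t)/s\end{pmatrix},\qquad
 \mathsf F^{-1}\hat Q_R(\mathsf F^*)^{-1}=\frac s{dt}\begin{pmatrix}(s+t)/s&\bar\varrho\\\varrho&|\varrho|^2+t(s+t)\end{pmatrix}.
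\]
Both matrices are positive definite, and $\hat Q_R\hat Q_L=1/d$. Also $\Tr p=1$ and $\det p=st/d$, so $p(1-p)=st/d$. Since $p^*\hat Q_L=\hat Q_Lp$, we get $p^*\hat Q_R^{-1}(1-p)=st\,\hat Q_L$. Normalize by setting $Q_R=(t/\gamma)\hat Q_R$ and $Q_L=\hat Q_L/\tau[H_a^{-1}]$. Then
\begin{equation}\label{key}
 (Q_R)_{11}=1,\qquad (Q_L)_{11}=|z|^2,\qquad p^*Q_R^{-1}(1-p)=\oo^2\,Q_L .
\end{equation}

Introduce the invertible map
\[
 \mathsf L(x,y)=\big(\oo^{-1}Q_R^{-1/2}((1-p)x-py),\ Q_L^{1/2}(x+y)\big).
\]
It sends $\cS_N$ to the graph $\{(W^{(N)}f,f)\}$ of $W^{(N)}=\oo^{-1}Q_R^{-1/2}(\Gamma-p)Q_L^{-1/2}$. The last identity in~\eqref{key} says precisely that $\mathsf L(\C^m\oplus0)$ and $\mathsf L(0\oplus\C^m)$ are orthogonal. Let $\mathsf P$ be the orthogonal projection onto the first of these. For scalar $\theta$, the action~\eqref{action} becomes the \emph{unitary} map $e^{i\theta\mathsf P}$ in the new coordinates.

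\paragraph{The asymptotic symmetry.}
We have $\Pi=\sum_j\sigma_j^{-1}\mathbf r_j\mathbf l_j^*$, where $\mathbf r_j=(u_j^2,Bu_j^2)$ and $\mathbf l_j=(\bar zu_j^1,-A^*u_j^1)$. Split $\Pi=\Pi_\le+\Pi_>$ according to whether $\sigma_j\le\eta$. Realize $J$ as $Z(Z^*Z)^{-1/2}$, where $Z$ has independent complex Gaussian entries of variance $1/N$, and put $\mathbf Z=1_2\otimes Z$. Note that $Z^*Z\to1_k$ in probability.

For the large singular values, we use the inequality
\[
 \Big|\frac{\mathbf 1_{\sigma>\eta}}{\sigma}-\frac{\sigma}{\sigma^2+\eta^2}\Big|\le\frac{\eta}{\sigma^2+\eta^2}\min(1,\eta/\sigma)
\]
and the bound $N^{-1}\E\sum_j\min(1,\eta/\sigma_j)^2\le2\eta|(\cG_N)_{22}|\le C\eta$. By Cauchy--Schwarz and the first case of Lemma~\ref{eth}, $\av{\Pi_>}$ differs from the left side of~\eqref{center} by $O(\sqrt\eta)$ in $L^1$. Given $U$, the entries of $\mathbf Z^*\Pi_>\mathbf Z$ have variance at most $N^{-2}\|\Pi_>\|_{\HS}^2$, whose mean is $O(1/(N\eta))$. Thus, in probability,
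\begin{equation}\label{large}
 \av{\Pi_>}\to p,\qquad \mathbf Z^*\Pi_>\mathbf Z\to p\otimes1_k .
\end{equation}

For the small singular values, consider the vectors $\sqrt N\,\mathbf Z^*\mathbf r_j$ and $\sqrt N\,\mathbf Z^*\mathbf l_j$ with $\sigma_j\le\eta$. Given $U$, they are jointly complex Gaussian. By~\eqref{gram}, their covariance is within $o(1)$, in Hilbert--Schmidt norm and in probability, of that of independent vectors with covariances $Q_{R,N}\otimes1_k$ and $Q_{L,N}\otimes1_k$. The deterministic matrices $Q_{R,N}$ and $Q_{L,N}$ are built from the constants $c_N$. They tend to $Q_R$ and $Q_L$ by~\eqref{meso} and~\eqref{blocks}.

Two centered Gaussian laws, one of them with covariance at least $c$, are at total variation distance at most $C$ times the Hilbert--Schmidt distance of their covariances. This holds in any dimension, by Pinsker's inequality. We can therefore find standard complex Gaussian vectors $\xi_j,\xi_j'\in\C^m$, independent given $U$, such that with probability tending to one,
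\begin{equation}\label{tilde}
 \mathbf Z^*\Pi_\le\mathbf Z=\oo\,Q_{R,N}^{1/2}\,\widetilde W\,Q_{L,N}^{1/2},\qquad
 \widetilde W=\sum_j\alpha_j\xi_j\xi_j'^*,\qquad \alpha_j=\frac{\mathbf 1_{\sigma_j\le\eta}}{N\oo\,\sigma_j}.
\end{equation}
By~\eqref{large} and~\eqref{tilde}, the graph of $W^{(N)}$ is obtained from that of $\widetilde W$ by a linear map tending to the identity in probability. The two graphs thus have the same limit laws on the compact Grassmannian, whatever the size of the $\alpha_j$. The law of the graph of $\widetilde W$ is invariant under $\mathrm U(m)\times\mathrm U(m)$.

\paragraph{Conclusion.}
Any limit law of $\mathsf L\cS_N$ is invariant under a closed subgroup of $\mathrm U(2m)$ containing $\mathrm U(m)\times\mathrm U(m)$ and all $e^{i\theta\mathsf P}$. The projection $\mathsf P$ is not block diagonal, because $\mathsf L^{-1}(\C^m\oplus0)=\{x+y=0\}$ is not preserved by $(x,y)\mapsto(x,0)$. The off-diagonal part of $\mathfrak u(2m)$ is an irreducible real representation of $\mathrm U(m)\times\mathrm U(m)$. So the subgroup has Lie algebra $\mathfrak u(2m)$, and the limit law is uniform. It follows that
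\begin{equation}\label{spherical}
 W^{(N)}\to W_m\quad\text{and}\quad\widetilde W\to W_m\qquad\text{in law}.
\end{equation}

The upper left block of $\Gamma$ is $zJ^*X^{-1}J$. By~\eqref{center} and~\eqref{key}, $(J^*X^{-1}J-\g)/\oo$ is a $k\times k$ corner of $W^{(N)}$, in suitable fixed orthonormal bases of its source and target. A corner of a spherical matrix is spherical. Indeed, passing from the graph of the matrix to the graph of its corner commutes with the action of $\mathrm U(2k)$ on the retained coordinates. This proves~\eqref{resolventlaw}.

Finally, for $t_1,\dots,t_m\ge0$, Gaussian integration gives
\begin{equation}\label{char}
 \E\exp\Big(2i\sum_{\nu\le m}\sqrt{t_\nu}\,\Re\widetilde W_{\nu\nu}\Big)=\E\prod_{\nu\le m}\prod_j\frac1{1+t_\nu\alpha_j^2}.
\end{equation}
With~\eqref{spherical}, this shows that $\sum_j\alpha_j^2$ is tight. The small singular values contribute $\oo\sum_j\alpha_j(u_j^1)^*u_j^2$ to $\tr X^{-1}$, which tends to zero by~\eqref{gram} and Cauchy--Schwarz. The others contribute $\g+o(1)$ by~\eqref{large}. \qed

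\subsection{Proof of Result~\ref{main}(ii)}

Take $k=2$ and $J=(x_1,x_2)$. Then $\theta$ ranges over the torus $\mathbb T^2$, of area $4\pi^2$. Put $M_\theta=AV_\theta BV_\theta^*$, and let $\Jac$ denote the absolute real Jacobian in $\theta$ of a complex-valued function.

For a four-plane $\cS\subset\C^4\oplus\C^4$ with basis matrix $\binom{P_1}{P_2}$, set $\mathsf D=\det(P_1+P_2)$. Let $\mathsf N$ be $z^{-1}$ times the $(1,2)$ entry of the upper left block of $P_1\operatorname{adj}(P_1+P_2)$. We use the basis $\binom{e^{i\theta}P_1}{P_2}$ for $\theta\cS$. If $\cS=\cS_N$ and $P_1=\Gamma=1-P_2$, then~\eqref{action} and the matrix determinant lemma give
\begin{equation}\label{ND}
 \mathsf D(\theta\cS_N)=e^{i(\theta_1+\theta_2)}\frac{\det(z-M_\theta)}{\det(z-M)},\qquad
 \frac{\mathsf N}{\mathsf D}(\theta\cS_N)=x_1^*(z-M_\theta)^{-1}x_2 .
\end{equation}
For $0<L\le\infty$, define
\[
 \Psi_L(\cS)=\sum_\theta\min\Big(L,\ \frac{|\mathsf N(\theta\cS)|^2}{\Jac\mathsf D(\theta\cS)}\Big),
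\]
where the sum is over the zeros of $\theta\mapsto\mathsf D(\theta\cS)$ with nonzero Jacobian. This does not depend on the basis. As $\mathsf D$ is a trigonometric polynomial of bounded degree, B\'ezout's theorem gives $\Psi_L\le CL$.

\paragraph{The area swept by the eigenvalues.}
Fix $U$ and $J$. Let $\lambda(\theta)$ be a simple eigenvalue of $M_\theta$, with unit eigenvectors $l,r$, overlap $O$, and matrix $\mathsf T$ as in~\eqref{defT}. First order perturbation theory gives $\partial_{\theta_j}\lambda=i\,x_j^*\mathsf Tx_j/l^*r$. By~\eqref{ND}, at $z=\lambda(\theta)$ we have
\[
 \Jac\lambda=O\,\big|\Im\big(x_1^*\mathsf Tx_1\,\overline{x_2^*\mathsf Tx_2}\big)\big|,\qquad
 \frac{|\mathsf N|^2}{\Jac\mathsf D}=\frac{O\,|x_1^*r|^2|x_2^*l|^2}{\Jac\lambda}.
\]

For almost every $z$, each zero counted in $\Psi_L(\cS_N)$ comes from a simple eigenvalue. Indeed, these zeros lie on countably many real-analytic graphs $z\mapsto\theta(z)$ over disks. If $\partial_z\mathsf D$ vanished on a set of positive area in one of them, it would vanish on all of it. Then $\theta(z)$ would be constant, and $M_\theta$ would have infinitely many eigenvalues.

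Apply the area formula to the maps $\theta\mapsto\lambda(\theta)$ and take expectations. Since $(V_\theta U,J)$ has the law of $(U,J)$, we obtain the exact identity
\begin{equation}\label{swept}
 \E\sum_{\lambda_i\in\Omega}O_i\,m_{L,i}=\frac1{4\pi^2}\int_\Omega\E\,\Psi_L(\cS_N(z))\,\mathrm d^2z,
\end{equation}
where
\[
 m_{L,i}=\E_J\min\Big(|x_1^*r_i|^2|x_2^*l_i|^2,\ L\big|\Im\big(x_1^*\mathsf T_ix_1\,\overline{x_2^*\mathsf T_ix_2}\big)\big|\Big).
\]

\paragraph{The weights.}
We have $m_{L,i}\le1/(N(N-1))$. For fixed $\epsilon>0$, we claim that
\begin{equation}\label{weights}
 N^2m_{L,i}\longrightarrow1\quad\text{as }N,L\to\infty,\quad\text{uniformly over }\lambda_i\in\mathcal K\text{ with }\chi(r_i)\ge\epsilon .
\end{equation}
By unitary invariance of $J$, we may suppose that $r_i$, $l_i$ and $\mathsf T_i$ are supported on a fixed $\C^4$, and that they converge along a subsequence. The projections of $\sqrt Nx_1$ and $\sqrt Nx_2$ onto $\C^4$ tend to independent standard Gaussian vectors $g_1,g_2$. By Lemma~\ref{nonhermitian}, the numerical range of the limit $\mathsf T$ is not contained in a line through zero. Hence $\Im(g_1^*\mathsf Tg_1\,\overline{g_2^*\mathsf Tg_2})$ is a nonzero polynomial, and it is almost surely nonzero. Fatou's lemma gives~\eqref{weights}.

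\paragraph{The limit of the right side.}
Let $\mu$ be the limit law of $\cS_N(z)$ found in Appendix~\ref{app:resolvent}. It is smooth and invariant under $\mathbb T^2$. The planes for which $P_1+P_2$ has corank one form a connected complex hypersurface $\mathcal Z$, on which $\mathrm d\mathsf D\ne0$. Those of higher corank have real codimension at least eight, so almost no orbit of the torus meets them.

Apply Sard's theorem to the map
\begin{equation}\label{incidence}
 \mathbb T^2\times\mathcal Z\ni(\theta,\cS')\longmapsto(-\theta)\cS' .
\end{equation}
It shows that for almost every $\cS$, all zeros of $\theta\mapsto\mathsf D(\theta\cS)$ have nonzero Jacobian. At such a plane $\Psi_L$ is continuous, by the implicit function theorem and compactness of the torus. Thus, for $L<\infty$,
\[
 \E\,\Psi_L(\cS_N(z))\longrightarrow\psi_L(z):=\int\Psi_L\,\mathrm d\mu .
\]
The same holds along any sequence $z_N\to z$, since replacing $(z_N,A)$ by $(z,zA/z_N)$ changes neither $\Pi$ nor the limit $a$. So $\psi_L$ is continuous, and the convergence is uniform on $\mathcal K$.

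It remains to compute $\psi_\infty$. Let $Y=\mathsf D/\mathsf N$. In the coordinates $\mathsf L$ and in suitable orthonormal bases of the two copies of $\C^4$, we have $1/Y=\oo\,W_{11}$, where $\mathsf L\cS$ is the graph of $W$. Thus $\mathsf N/\oo$ and $\mathsf D$ are, up to a common constant, two Pl\"ucker coordinates. They are rotated by the group $\mathrm U(2)$ acting on the first coordinates of the two copies. So $\oo Y$ is an equivariant submersion from $\{(\mathsf N,\mathsf D)\ne0\}$ onto the Riemann sphere. For \emph{every} $y$, the fiber measure $\mu_y=\delta(Y-y)\mu$ therefore has mass
\[
 \frac{\oo^2}{\pi(1+\oo^2|y|^2)^2}.
\]

At a zero with $\mathsf N\ne0$, we have $|\mathsf N|^2/\Jac\mathsf D=1/\Jac Y$. The area formula for~\eqref{incidence} and the invariance of $\mu$ then give
\[
 \psi_\infty=4\pi^2\,\mu_0\{\cS':\ \Jac\mathsf D(\theta\cS')|_{\theta=0}\ne0\}.
\]
The vanishing of this Jacobian is a real-analytic condition on $\mathcal Z$, and it does not hold identically. To see this, take $P_1=1$, and let $P_1+P_2$ have arbitrary right and left null vectors $u$ and $v$. Up to a common nonzero factor, $\partial_{\theta_j}\mathsf D=v^*(1_2\otimes e_{jj})u$, and these two numbers are arbitrary. So the Jacobian vanishes only on a $\mu_0$-null set, and
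\[
 \psi_\infty(z)=4\pi\,\oo(z)^2 .
\]
By monotone convergence and Dini's theorem, $\psi_L\to4\pi\oo^2$ uniformly on $\mathcal K$.

\paragraph{Conclusion.}
Take $\epsilon$ from Lemma~\ref{bad}, and let $0<\vartheta<1$. For a fixed large $L$ and all large $N$, the right side of~\eqref{swept} is within $\vartheta|\Omega|$ of $\pi^{-1}\int_\Omega\oo^2$, and $N^2m_{L,i}\ge1-\vartheta$ whenever $\chi(r_i)\ge\epsilon$. Therefore
\[
 \frac{N-1}{N}\Big(\frac1\pi\int_\Omega\oo^2-\vartheta|\Omega|\Big)\le\frac1{N^2}\,\E\sum_{\lambda_i\in\Omega}O_i\le\frac1{1-\vartheta}\Big(\frac1\pi\int_\Omega\oo^2+\vartheta|\Omega|\Big)+e^{-N}|\Omega| .
\]
None of these choices depends on $\Omega$, and $\vartheta$ is arbitrary. This proves~\eqref{overlap}. \qed

\subsection{Proof of Result~\ref{hard}}\label{app:hard}

The idea of reading small singular values from a random block of the inverse appears in~\cite{TV}. We use the parameter space of invariant infinite matrices from~\cite{Pickrell,BO}. Let $\mathcal P$ be the set of $(\Theta,\alpha_1,\alpha_2,\dots)$ with $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_j\alpha_j^2\le\Theta<\infty$, with the product topology. Its subsets $\{\Theta\le C\}$ are compact. For $x>0$, put
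\[
 \phi_x=e^{-x\Theta}\prod_j\frac{e^{x\alpha_j^2}}{1+x\alpha_j^2}.
\]
These functions take values in $(0,1]$, and they are continuous because $\alpha_j^2\le\Theta/j$. They separate points: the poles in $x$ determine the $\alpha_j$, and the derivative at zero determines $\Theta$. Hence the expectations of their products determine a probability measure on $\mathcal P$.

Take the $\alpha_j$ of~\eqref{tilde} and $\Theta=\sum_j\alpha_j^2$. The resulting laws on $\mathcal P$ are tight. By~\eqref{char} and~\eqref{spherical}, which hold for every even $m$, they converge to a law determined by the spherical matrices alone.

Now let $X_1$ be an $N\times N$ Ginibre matrix with entries of variance $1/N$, and take $\alpha_j=1/(N\sigma_j(X_1))$. Then $\sum_j\alpha_j\xi_j\xi_j'^*$ has the law of $Z^*X_1^{-1}Z'$, where $Z,Z'$ are independent $N\times m$ Gaussian matrices with entries of variance $1/N$. Up to the factor $(Z^*Z)^{1/2}\to1_m$, this is a corner of an $N\times N$ spherical matrix, so it also tends to $W_m$. The two sequences of laws on $\mathcal P$ thus have the same limit.

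For the Ginibre ensemble, $N(\sigma_1,\dots,\sigma_n)$ converges in law to a vector with finite positive entries~\cite{Edelman,Forrester}. So $\alpha_n>0$ almost surely in the limit, and taking reciprocals proves the result. \qed

\end{document}
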